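# Bounded quantum dichotomies and the asymptotic spectrum at order infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perry, Vrana and Werner showed that the sandwiched Rényi divergences of orders $\alpha\ge1$ characterize relative submajorization of large tensor powers, provided the likelihood ratio may be distorted by a subexponential factor. We ask how much distortion is needed. For finite dimensional dichotomies with equal max-divergence, any subexponentially small distortion suffices, but without distortion the characterization can fail by an exponential margin. The reason is that the one classical spectral point of order infinity has an infinite dimensional family of quantum extensions. We classify the spectral points on a subsemiring that contains, after rescaling, every classical dichotomy and every dichotomy whose largest likelihood ratio is a simple eigenvalue. For a source of the latter kind and an arbitrary target, one additional one-parameter family of monotones determines the exact exponent. As an application we find the zero-error rate for converting a pair of states into a pair whose first member is pure, when the second members are faithful.

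## 1 Introduction

A quantum dichotomy is a pair $a=(\rho,\sigma)$ of positive operators. It relatively submajorizes $b=(\rho',\sigma')$, written $a\succeq b$, if some completely positive trace-nonincreasing map $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$ [Ren]. Perry, Vrana and Werner [PVW] studied the semiring that dichotomies form under direct sums and tensor products. They proved that each monotone homomorphism from classical dichotomies to the nonnegative reals has exactly one quantum extension, a sandwiched quasi-entropy $\widetilde Q_\alpha$ with $1\le\alpha<\infty$. These quantities decide whether
$$(3,2)^{k_n}a^n\succeq b^n\quad\text{for some sequence }k_n=o(n).\tag{1}$$

The factor in (1) has two effects. It rescales both components, which only changes a success probability. It also distorts the likelihood ratio by enlarging $\rho$ relative to $\sigma$. Strassen's original asymptotic preorder [Str] permits only the first effect. His theorem applies to the *bounded* dichotomies, those with $D_{\max}(\rho\|\sigma)=0$, which appear as an auxiliary class in [PVW, Proposition 3.6]. In this paper we study their asymptotic spectrum in order to see whether the distortion can be removed.

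The question arises for any two pairs of states with finite max-divergences $\log\lambda$ and $\log\lambda'$. If $T(\rho^{\otimes n})\ge p\,\rho'^{\otimes n}$ and $T(\sigma^{\otimes n})=q\,\sigma'^{\otimes n}$, then $p/q\le(\lambda/\lambda')^n$. Consider the bounded dichotomies $a=(\rho/\lambda,\sigma)$ and $b=(\rho'/\lambda',\sigma')$, and put
$$q_n(\epsilon)=\sup\{q>0: a^n\succeq((1-\epsilon)q,\,q)\,b^n\}.\tag{2}$$
Then $\min\{1,q_n(\epsilon)\}$ is the largest probability $q$ at which the bound on $p/q$ is attained up to the factor $1-\epsilon$.

To describe our results, let $\Pi$ be the projection onto the top eigenspace of $\sigma^{-1/2}\rho\sigma^{-1/2}$. Call a bounded dichotomy *simple* if $\Pi$ has rank one, which is the generic case. Call it *tame* if the operators $\Pi\sigma^s\Pi$ commute with each other. Define
$$M_s=\operatorname{Tr}(\Pi\sigma^s\Pi)^{1/s},\qquad F_\nu=\operatorname{Tr}\exp\int\frac1s\log(\Pi\sigma^s\Pi)\,d\nu(s),\tag{3}$$
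where the functions and traces are taken on the range of $\Pi$, and $s=0$ is understood as a limit. We prove the following.

1. The spectral points of the tame semiring are the $\widetilde Q_\alpha$ and the $F_\nu$, where $\nu$ ranges over an explicit infinite dimensional set of probability measures on $[-1,1]$ (Theorem 4.5). All the $F_\nu$ agree on classical dichotomies, and each extends to a spectral point on all bounded dichotomies.

2. If $a$ is simple and $b$ is any bounded dichotomy, then (Theorem 5.3)
$$\lim_{n\to\infty} q_n(0)^{1/n}=\min\left\{\inf_{\alpha\ge1}\frac{\widetilde Q_\alpha(a)}{\widetilde Q_\alpha(b)},\ \min_{-1\le s\le1}\frac{M_s(a)}{M_s(b)}\right\}.\tag{4}$$
No interval of values of $s$ can be omitted.

3. For all bounded $a,b$, the first term of (4) alone gives the limit of $q_n(\epsilon_n)^{1/n}$ whenever $0<\epsilon_n\le1/2$ and $\log\epsilon_n=o(n)$ (Theorem 5.6). Already for a qubit source, this fails for $\epsilon_n=e^{-\gamma n}$ with any $\gamma>0$.

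Thus the distortion in (1) can be made subexponentially small, but not exponentially small. Formula (4) also gives the zero-error conversion rate into pure states (Corollary 5.8). We do not classify the extensions of $F_\nu$ beyond the tame semiring.

Among related results, large-sample comparison of classical experiments is treated in [MPST1, FFHT], and exact conversion from classical to quantum pairs in [Rub]. Bunth and Vrana [BV] extended [PVW] to families of states. There, too, spectral points are indexed by a point and a measure, but the measure lives on the index set of the family. Roy [Roy] classified the additive quantum Rényi divergences of finite order on faithful pairs, and noted that $D_{\max}$ is the only one of order infinity. Our monotones are the finer invariants that remain when the values of $D_{\max}$ agree. Those $M_s$ with $s<0$ are not limits of the corresponding quasi-entropies as the order tends to infinity, since these dominate $\widetilde Q_\alpha$, which tends to $M_0$.

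As trace functions, the $M_s$ are familiar from [CL] and from the order-zero limit of the $\alpha$-$z$ family [AD]. The endpoint $M_{-1}$ is the largest probability of a maximum-confidence outcome in the sense of [Cro]; see [RLW] for the relation between $D_{\max}$ and postselection.

Section 2 states the known results we use. Section 3 constructs the new monotones, and Section 4 proves the classification. Section 5 derives the rate formulas.

## 2 Preliminaries

Hilbert spaces are finite dimensional and logarithms are natural. A subscript $n$ on $\sigma,X,\Pi$ or $\omega$ denotes the $n$th tensor power.

### 2.1 Preordered semirings

A spectral point of a commutative preordered semiring $S$ is a monotone semiring homomorphism $S\to\mathbb R_{\ge0}$. We write $\Delta(S)$ for the set of spectral points, with the topology of pointwise convergence.

**Theorem 2.1** ([Str]; for the last assertion see also [PVW, Proposition 2.3]). *Suppose that $\mathbb N\to S$ is an order embedding and that every nonzero $a$ satisfies $a\preceq m$ and $1\preceq ma$ for some $m\in\mathbb N$. Then $\Delta(S)$ is compact. There are integers $m_n=e^{o(n)}$ with $m_na^n\succeq b^n$ if and only if $f(a)\ge f(b)$ for all $f\in\Delta(S)$. Every spectral point of a subsemiring extends to $S$.*

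Let $\mathcal D$ be the semiring of pairs with $\rho\ge0$ and $\sigma>0$, ordered by relative submajorization. We identify two pairs when each submajorizes the other. In particular $(0,\sigma)=0$ and $(m,m)=m$. We write $c$ for $(c,c)$ for any real $c>0$. A spectral point takes the value $c$ on it, by monotonicity and its values on the rationals. Put
$$\widetilde Q_\alpha(\rho,\sigma)=\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha.$$

**Theorem 2.2** ([PVW, Theorems 2.2 and 4.4, Remark 4.2]). *We have $\Delta(\mathcal D)=\{\widetilde Q_\alpha:1\le\alpha<\infty\}$. Relation (1) holds if and only if $\widetilde Q_\alpha(a)\ge\widetilde Q_\alpha(b)$ for all $\alpha\ge1$.*

The main text of [PVW] requires $T(\sigma)=\sigma'$. This only adds the condition $\operatorname{Tr}\sigma\ge\operatorname{Tr}\sigma'$, because under that condition we can add to $T$ the map
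$$Z\mapsto\frac{\operatorname{Tr}Z-\operatorname{Tr}T(Z)}{\operatorname{Tr}\sigma-\operatorname{Tr}T(\sigma)}\,(\sigma'-T(\sigma)).\tag{5}$$
Nothing is added if the denominator vanishes. When $\operatorname{Tr}\sigma=\operatorname{Tr}\sigma'$, the result is a channel.

### 2.2 Divergences and pinching

For a state $\omega$, let $\widetilde D_\beta(\omega\|\sigma)=\frac1{\beta-1}\log\widetilde Q_\beta(\omega,\sigma)$, with limits at $\beta=1,\infty$. For $\beta\in[1/2,\infty]$ this quantity satisfies data processing and is nonincreasing in $\sigma$ [FL, Tom]. Consequently, if a completely positive trace-nonincreasing map $S$ takes a state $\omega'$ to a state $\omega$, and $S(\sigma')\le\sigma$, then
$$\widetilde D_\beta(\omega\|\sigma)\le\widetilde D_\beta(\omega'\|\sigma').\tag{6}$$
To see this, complete $S$ to a channel with an orthogonal failure flag.

We also use the pinching $\mathcal P$ onto the eigenspaces of $\sigma_n$. It satisfies $Z\le\ell_n\mathcal P(Z)$ for $Z\ge0$, where $\ell_n$ is polynomial in $n$ [PVW, Section 2.2].

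### 2.3 Additive statistics

For a compactly supported probability measure $\mu$ on $\mathbb R$, put $K_s(\mu)=\frac1s\log\int e^{sx}d\mu(x)$, with limits at $s=0,\pm\infty$.

**Theorem 2.3** ([MPST2, Theorem 1]). *Let $\Phi$ be a real function of such measures that is additive under convolution, is monotone under stochastic dominance, and satisfies $\Phi(\delta_x)=x$. Then $\Phi=\int K_s\,d\nu(s)$ for a unique Borel probability measure $\nu$ on $[-\infty,\infty]$.*

The theorem also applies when $\Phi$ is given only on finitely supported measures. The hypotheses make $\Phi$ 1-Lipschitz for the supremum norm of random variables, so it extends by discretization.

## 3 Bounded dichotomies

We write $[\sigma,X]$ for the dichotomy $(\sigma^{1/2}X\sigma^{1/2},\sigma)$. Sums and products act componentwise in this notation as well, and $c[\sigma,X]=[c\sigma,X]$.

**Lemma 3.1.** *We have $[\sigma,X]\succeq[\sigma',X']$ if and only if there is a completely positive map $R$ such that*
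$$R(I)\le I,\qquad R^*(\sigma')\le\sigma,\qquad R(X)\ge X'.$$

*Proof.* Substitute $R(Z)=\sigma'^{-1/2}T(\sigma^{1/2}Z\sigma^{1/2})\sigma'^{-1/2}$. The three conditions become $T(\sigma)\le\sigma'$, $T^*(I)\le I$ and $T(\rho)\ge\rho'$. ∎

In particular $[\sigma,X]$ increases with each of $\sigma$ and $X$. The maps $z\mapsto zI$, $z\mapsto zP$ and $Z\mapsto\bigoplus_kZ$ show that, for any projection $P$,
$$[\sigma,X]\preceq[\operatorname{Tr}\sigma,\|X\|],\qquad[\sigma,P]\preceq\operatorname{Tr}\sigma P,\qquad\sum_k[\tau_k,X]\preceq\Big[\sum_k\tau_k,X\Big].\tag{7}$$

The bounded dichotomies are those with $\|X\|=1$. Together with $0$ they form a subsemiring $\mathcal B$. For a bounded dichotomy let $\mathcal K=\ker(I-X)$, with projection $\Pi$.

Suppose that $R$ is as in Lemma 3.1 and both dichotomies are bounded. Then
$$R^*\text{ maps states supported on }\mathcal K'\text{ to states supported on }\mathcal K.\tag{8}$$
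Indeed, for such a state $\omega'$ we have $\operatorname{Tr}R^*(\omega')\le1$ and $\operatorname{Tr}R^*(\omega')X\ge\operatorname{Tr}\omega'X'=1$.

Define $M_s$ by (3), with $M_s(0)=0$. It is continuous in $s$, and $M_0=\operatorname{Tr}_{\mathcal K}\exp(\Pi(\log\sigma)\Pi)$.

**Proposition 3.2.** *For $s\in[-1,1]$ and $\beta=1/(1+s)$,*
$$-\log M_s[\sigma,X]=\min\{\widetilde D_\beta(\omega\|\sigma):\omega\text{ a state supported on }\mathcal K\}.\tag{9}$$
*Each of these $M_s$ belongs to $\Delta(\mathcal B)$, and $M_0=\lim_{\alpha\to\infty}\widetilde Q_\alpha$ on $\mathcal B$.*

*Proof.* For $s\ne0$, let $B=\Pi\sigma^s\Pi$, acting on $\mathcal K$. Then
$$-\widetilde D_\beta(\omega\|\sigma)=\tfrac1s\log\|B^{1/2}\omega B^{1/2}\|_\beta.$$
Hölder's inequality gives $\|B^{1/2}\omega B^{1/2}\|_\beta\le\|B\|_{1/s}$ if $s>0$, and $1\le\|B^{1/2}\omega B^{1/2}\|_\beta\|B^{-1}\|_{1/|s|}$ if $s<0$. In both cases equality holds for $\omega\propto B^{1/s}$. This proves (9) for $s\neq0$. For $s=0$ it is the Gibbs variational principle.

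Monotonicity follows from (6), (8) and (9). Additivity and multiplicativity hold because $\Pi$ respects sums and products of bounded dichotomies.

Finally, $\widetilde Q_\alpha[\sigma,X]=\operatorname{Tr}(X^{1/2}\sigma^{1/\alpha}X^{1/2})^\alpha$. By first-order perturbation theory, the eigenvalues of $X^{1/2}\sigma^{1/\alpha}X^{1/2}$ near $1$ are $1+x_i/\alpha+O(\alpha^{-2})$, where the $x_i$ are the eigenvalues of $\Pi(\log\sigma)\Pi$ on $\mathcal K$. The remaining eigenvalues converge to numbers below $1$. This gives the limit. ∎

The last formula for $\widetilde Q_\alpha$ also shows that
$$\widetilde Q_\alpha[\sigma,\Pi]=M_{1/\alpha}[\sigma,\Pi].\tag{10}$$
By (9), some state $\omega$ on $\mathcal K$ satisfies $M_{-1}\omega\le\sigma$. Taking $R(Z)=\operatorname{Tr}\omega Z$ gives $[\sigma,X]\succeq M_{-1}[\sigma,X]$. Together with (7) and the monotonicity of $\operatorname{Tr}\rho$, this shows that Theorem 2.1 applies to $\mathcal B$. It applies to no larger subsemiring of $\mathcal D$, since $\|X\|$ is monotone.

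**Definition 3.3.** Let $\mathcal T\subset\mathcal B$ be the subsemiring consisting of $0$ and the tame dichotomies. A probability measure $\nu$ on $[-1,1]$ is *admissible* if either

(a) it is supported on $[-1,0]$, or

(b) $\nu=w\delta_r+\nu_-$, where $w>0$, $0<r\le1$, $\nu_-$ is concentrated on $[-1,0)$, and $\int|s|^{-1}d\nu_-(s)\le w/r$.

The semiring $\mathcal T$ contains all bounded dichotomies that are classical or simple, and hence all those on a qubit.

For a tame dichotomy, choose a common orthonormal eigenbasis $(v_j)$ of the operators $\Pi\sigma^s\Pi$ on $\mathcal K$. The $\sigma$-invariant subspaces generated by the individual $v_j$ are mutually orthogonal. Put
$$m_s(v,\sigma)=\langle v|\sigma^s|v\rangle^{1/s},\qquad g_\nu(v,\sigma)=\exp\int\log m_s(v,\sigma)\,d\nu(s).$$
Then $F_\nu=\sum_jg_\nu(v_j,\sigma)$.

**Proposition 3.4.** *If $\nu$ is admissible, then $F_\nu\in\Delta(\mathcal T)$.*

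*Proof.* Formula (3) is additive, multiplicative and normalized, so only monotonicity needs proof. By (7) and Proposition 3.2, each $m_s(v,\cdot)$ is nondecreasing and superadditive. By Hölder's inequality, so is $g_\nu(v,\cdot)$.

Let $R$ witness $a\succeq b$ for nonzero $a,b\in\mathcal T$, with bases $(v_j)$ and $(v'_k)$. Let $P_j$ and $P'_k$ project onto the corresponding invariant subspaces. By (8),
$$P_jR^*(|v'_k\rangle\langle v'_k|)P_j=p_{jk}|v_j\rangle\langle v_j|,\qquad\sum_jp_{jk}=1.$$
For $\epsilon>0$ put $\tau_{jk}=P_jR^*(P'_k\sigma')P_j+\epsilon P_j\sigma$, acting on the range of $P_j$. Then $\sum_k\tau_{jk}\le(1+\epsilon\dim\mathcal K')P_j\sigma$.

Fix $k$, and let $p=(p_{jk})_j$, restricted to its support. Define
$$Z_s(j)=m_s(v_j,\tau_{jk})/p_{jk},\qquad Z(j)=g_\nu(v_j,\tau_{jk})/p_{jk}.$$
Apply (6) to the map $\sum_jP_jR^*(\cdot)P_j$ and the pair $(|v'_k\rangle\langle v'_k|,P'_k\sigma')$. This gives
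$$m_s(v'_k,\sigma')\le(\mathbb E_pZ_s^{\,t})^{1/t},\qquad t=1-\beta=\frac s{1+s},$$
where the right side is the geometric mean at $s=0$ and the minimum at $s=-1$.

We claim that $g_\nu(v'_k,\sigma')\le\mathbb E_pZ$. In case (a), each of these power means is at most the geometric mean. Integrating logarithms gives $\log g_\nu(v'_k,\sigma')\le\mathbb E_p\log Z\le\log\mathbb E_pZ$.

In case (b), recall that $\frac1t\log\mathbb E_pZ_s^{\,t}$ is the maximum for $t>0$, and the minimum for $t<0$, of $\mathbb E_q\log Z_s-D(q\|p)/t$ over distributions $q$. Let $q$ be the maximizer for $s=r$. For $\nu$-almost every $s$ we then have
$$\log m_s(v'_k,\sigma')\le\mathbb E_q\log Z_s-(1+1/s)D(q\|p).$$
Admissibility says that $\int s^{-1}d\nu\ge0$. Integration therefore gives
$$\log g_\nu(v'_k,\sigma')\le\mathbb E_q\log Z-D(q\|p)\le\log\mathbb E_pZ,$$
which proves the claim.

Summing over $k$ and using superadditivity, we obtain
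$$F_\nu(b)\le\sum_{j,k}g_\nu(v_j,\tau_{jk})\le(1+\epsilon\dim\mathcal K')F_\nu(a).$$
Let $\epsilon\to0$. ∎

## 4 Spectral points

We now show that $\mathcal T$ has no further spectral points. The first two steps hold on all of $\mathcal B$.

Every $f\in\Delta(\mathcal B)$ extends to the dichotomies with $\|X\|\le1$ by $f(a)=f(a+1)-1$. The extension is nonnegative, monotone and additive. It is multiplicative because $(a+1)(b+1)=ab+a+b+1$. Call $f$ a *boundary point* if its extension vanishes whenever $\|X\|<1$.

**Proposition 4.1.** *Every $f\in\Delta(\mathcal B)$ is either a boundary point or equal to $\widetilde Q_\alpha$ for some $1\le\alpha<\infty$.*

*Proof.* The function $t\mapsto f[1,t]$ is multiplicative and nondecreasing on $(0,1]$. If it vanishes on $(0,1)$, then $f$ is a boundary point by (7). Otherwise it is positive everywhere. In that case $f([1,t]a)/f[1,t]$ is independent of $t$ for small $t$, and defines a spectral point of $\mathcal D$ that extends $f$. Apply Theorem 2.2. ∎

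The next proof uses the Chebyshev approximation of the AND function [NS] as an approximate projection, in the manner of [AKLV].

**Proposition 4.2.** *A boundary point $f$ satisfies $f[\sigma,X]=f[\sigma,\Pi]$ and $M_{-1}\le f\le M_1$ on $\mathcal B$.*

*Proof.* Clearly $f[\sigma,X]\ge f[\sigma,\Pi]$. Choose $0<\theta<t<1$ with $X\le\Pi+\theta(I-\Pi)$, and let $\eta=\sqrt{1-\theta/t}$. Let $N_i$ be $I-\Pi$ acting on the $i$th of $n$ tensor factors. With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k=\lceil\sqrt{n/\eta}\,\rceil$, set
$$Y=\Big(1+\frac1n\Big)I-\frac1n\sum_iN_i,\qquad A=\frac{\mathrm{Ch}_k(Y)}{\mathrm{Ch}_k(1+1/n)}.$$
We have $|\mathrm{Ch}_k|\le1$ on $[0,1]$ and $\mathrm{Ch}_k(1+1/n)\ge1+k^2/n$. Hence $A\Pi_n=\Pi_n$ and $\|A(I-\Pi_n)\|\le\eta$.

Moreover, $\|\sigma_n^{-1/2}Y\sigma_n^{1/2}\|\le c$, where $c=2+\|\sigma^{-1/2}(I-\Pi)\sigma^{1/2}\|$. The Chebyshev recursion gives $\|\sigma_n^{-1/2}A\sigma_n^{1/2}\|\le(2c+1)^k$. Thus $A\sigma_nA\le C_n\sigma_n$ with $C_n=e^{O(\sqrt n)}$.

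Define $R(Z\oplus z)=AZA+z(I-A^2)$, discarding off-diagonal blocks. This map is completely positive and unital, and
$$R(\Pi_n\oplus t)\ge\Pi_n+\theta(I-\Pi_n)\ge X_n,\qquad R^*(\sigma_n)\le C_n\sigma_n\oplus\operatorname{Tr}\sigma_n.$$
By Lemma 3.1,
$$[\sigma,X]^n\preceq C_n[\sigma,\Pi]^n+[\operatorname{Tr}\sigma_n,t].$$
The boundary point $f$ vanishes on the last term. Taking $n$th roots proves the first assertion. The bounds follow from $M_{-1}[\sigma,\Pi]\preceq[\sigma,\Pi]\preceq\operatorname{Tr}\sigma\Pi$. ∎

For a projection $P$, define the *distribution function* of $[\tau,P]$ to be
$$G(x)=P\,\mathbf 1(\log\tau\le x)\,P,$$
acting on the range of $P$. The following lemma is a form of interpolation in nest algebras [KMT], for which we give a direct proof.

**Lemma 4.3.** *The element $[\tau,P]$ is determined by its distribution function. If two distribution functions on the same space satisfy $G\le G'$ pointwise, then $[\tau,P]\succeq[\tau',P']$.*

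*Proof.* The smallest $\tau$-invariant subspace containing the range of $P$ carries the minimal Naimark dilation of the POVM $dG$, which is unique up to a unitary. Its complement contributes a summand with $X=0$, which is the zero element.

For the second assertion, let $x_1<\dots<x_m$ include all jumps of $G$ and $G'$. Let $G_i$ equal $G$ on $(-\infty,x_i)$ and $G'$ on $[x_i,\infty)$. These are distribution functions of POVMs, with $G_1=G'$ and $G_m=G$. Passing from $G_i$ to $G_{i+1}$ moves the part $G'(x_i)-G(x_i)\ge0$ of the atom at $x_i$ to $x_{i+1}$. Dilate the POVM in which this part is a separate outcome. Both elements are then realized with the same projection, and the move increases $\tau$. ∎

For a finitely supported probability measure $\mu$, let $e(\mu)=[\tau,|v\rangle\langle v|]$, where $\log\tau$ has distribution $\mu$ in the unit vector $v$. Then $\log M_s(e(\mu))=K_s(\mu)$ and $e(\mu*\mu')=e(\mu)e(\mu')$. Using the vector $\sqrt p\,v\oplus\sqrt{1-p}\,v'$, we also get
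$$e(p\mu+(1-p)\mu')\preceq e(\mu)+e(\mu')\qquad(0\le p\le1).\tag{11}$$

**Proposition 4.4.** *For every boundary point $f$ there is a unique admissible $\nu$ such that $\log f(e(\mu))=\int K_s(\mu)\,d\nu(s)$ for all finitely supported $\mu$.*

*Proof.* By Lemma 4.3, the function $\Phi(\mu)=\log f(e(\mu))$ satisfies the hypotheses of Theorem 2.3. This gives a unique $\nu$ on $[-\infty,\infty]$.

To locate its support, take $\mu=(1-e^{-n})\delta_0+e^{-n}\delta_n$. Then $K_s(\mu)\ge0$ for all $s$, and $K_s(\mu)\ge n(1-1/s)$ for $s>1$. On the other hand, Proposition 4.2 gives $\Phi(\mu)\le K_1(\mu)\le\log2$. Letting $n\to\infty$ shows that $\nu((1,\infty])=0$. Reflecting $\mu$ and using $\Phi\ge K_{-1}$ gives $\nu([-\infty,-1))=0$.

For admissibility, consider continuous piecewise linear functions $h$ with finitely many pieces, $h(0)=0$, and no kink at $0$. Put $L(h)=\int h(s)s^{-1}d\nu(s)$, where the integrand at $0$ is $h'(0)$. Every such $h$ is a difference $\Lambda_2-\Lambda_1$ of functions of the form
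$$\Lambda(s)=\max_{0\le i\le m}(x_is-c_i),\qquad c_0=0,\quad c_i>0\ \ (i\ge1).$$
For probability measures $\mu_n=\sum_ie^{-nc_i+O(1)}\delta_{nx_i}$ we have
$$K_s(\mu_n)/n\to\Lambda(s)/s.\tag{12}$$
The convergence is uniform on $[-1,1]$, since the functions are monotone and the limit is continuous. Hence $\Phi(\mu_n)/n\to L(\Lambda)$.

Mix the measures for $\Lambda_1$ and $\Lambda_2$ with weights $1-e^{-n}$ and $e^{-n}$. The mixture corresponds to $\max\{\Lambda_1,\Lambda_2-1\}=\Lambda_1+(h-1)_+$. By (11),
$$L((h-1)_+)\le\max\{0,L(h)\}.$$
Since $h-(h-1)_+=\min\{h,1\}$, it follows that
$$L((h-1)_+)>0\quad\Longrightarrow\quad L(\min\{h,1\})\ge0.\tag{13}$$

Suppose that $\nu$ is not of type (a), and let $r>0$ lie in its support. If the support contained a second positive point, we could choose $h$ with a narrow peak of height $2$ at $r$, an arbitrarily deep trough around the second point, and value zero elsewhere. This would contradict (13). So $\nu$ restricts to $w\delta_r$ on $(0,1]$, with $w>0$.

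Now let $h(s)=\min\{1,-s/\delta\}$ for $s\le r/2$, and let $h(r)=2$. Then (13) reads
$$\int_{[-1,0]}\min\{|s|^{-1},\delta^{-1}\}\,d\nu(s)\le\frac wr.$$
Letting $\delta\to0$ shows that $\nu(\{0\})=0$ and that (b) holds. ∎

**Theorem 4.5.** *The asymptotic spectrum of the tame dichotomies is*
$$\Delta(\mathcal T)=\{\widetilde Q_\alpha:1\le\alpha<\infty\}\cup\{F_\nu:\nu\text{ admissible}\}.$$
*The listed points are distinct, and each extends to $\mathcal B$. On classical dichotomies every $F_\nu$ equals $\lim_{\alpha\to\infty}\widetilde Q_\alpha$.*

*Proof.* The listed functions are spectral points by Theorem 2.2 and Proposition 3.4. Conversely, a spectral point of $\mathcal T$ extends to some $f\in\Delta(\mathcal B)$ by Theorem 2.1. Unless $f=\widetilde Q_\alpha$, it is a boundary point. For a tame dichotomy, $[\sigma,\Pi]=\sum_je(\mu_j)$, where $\mu_j$ is the distribution of $\log\sigma$ in $v_j$. Propositions 4.2 and 4.4 now give $f=F_\nu$ on $\mathcal T$.

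The uniqueness in Theorem 2.3 separates the $F_\nu$ from each other. The element $1+[1,1/2]$ separates the $\widetilde Q_\alpha$ from each other and from the $F_\nu$. Finally, if $\Pi$ commutes with $\sigma$, then $F_\nu=\operatorname{Tr}\sigma\Pi=M_0$. ∎

The map $\nu\mapsto F_\nu$ is continuous. The extensions of the one classical point at infinity therefore contain a homeomorphic copy of the space of all probability measures on $[-1,0]$. No open part of the spectrum is redundant.

**Corollary 4.6.** *For every proper closed subset $C\subset\Delta(\mathcal T)$ there are tame $a,b$ such that $f(a)>f(b)$ for all $f\in C$, but $q_n(0)$ decays exponentially.*

*Proof.* The functions $f\mapsto f(a)-f(b)$ form a real algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, one of them is positive on $C$ and negative at some $f_0$. Adding $1$ to both $a$ and $b$ makes them nonzero. Then $q_n(0)\le(f_0(a)/f_0(b))^n$. ∎

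## 5 Rates for pair transformations

In this section $a,b\in\mathcal B$ are nonzero. Applying spectral points to (2) for the upper bound, and Theorem 2.1 to $a$ and a multiple of $b$ for the lower bound, we get
$$\lim_{n\to\infty}q_n(0)^{1/n}=\min_{f\in\Delta(\mathcal B)}\frac{f(a)}{f(b)}.\tag{14}$$

### 5.1 Transformations without distortion

Theorem 4.5 makes (14) explicit for tame pairs. To allow arbitrary targets, we must control all vectors of $\mathcal K^{\otimes n}$, including the entangled ones.

For $0\le t\le1$, let $\Gamma_t$ be the projection onto $\mathcal K$ that is orthogonal for the inner product $\langle\cdot|\sigma^{-t}|\cdot\rangle$. For a vector $y$ in the $n$th tensor power, write $|y|_t=\|\sigma_n^{-t/2}y\|$ and $y_t=\Gamma_t^{\otimes n}y$.

**Lemma 5.1.** *There is a constant $C$, depending only on $\sigma$ and $\Pi$, such that*
$$|y-y_t|_t\le Cn\,|y-y_0|_0^{1-t}\,|y|_1^t.$$
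*The inequality remains valid if $\sigma_n$ is multiplied by any positive number.*

*Proof.* Write
$$I-\Gamma_t^{\otimes n}=\sum_i\Gamma_t^{\otimes(i-1)}\otimes(I-\Gamma_t)\otimes I^{\otimes(n-i)}.$$
Each summand is a contraction for $|\cdot|_t$, and $I-\Gamma_t=(I-\Gamma_t)(I-\Pi)$. With $N_i$ as in Proposition 4.2, Hölder's inequality gives
$$|y-y_t|_t\le\sum_i|N_iy|_t\le\sum_i|N_iy|_0^{1-t}|N_iy|_1^t.$$
Now $|N_iy|_0\le|y-y_0|_0$ and $|N_iy|_1\le\|\sigma^{-1/2}(I-\Pi)\sigma^{1/2}\|\,|y|_1$. The last assertion holds because both sides scale in the same way. ∎

**Proposition 5.2.** *Suppose that $a$ is simple and $M_s(a)\ge M_s(b)$ for all $s\in[-1,1]$. Then $f(a)\ge f(b)$ for every boundary point $f$.*

*Proof.* By Proposition 4.2 we may assume that $b=[\sigma,\Pi]$. Since $a$ is simple, $\Lambda(s)=s\log M_s(a)$ is a cumulant generating function. It is smooth and convex, with $\Lambda(0)=0$.

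*Reduction to polynomial rank.* By Schur–Weyl duality,
$$b^n=\sum_\lambda[d_\lambda\sigma_\lambda,\Pi_\lambda],$$
where $d_\lambda$ is the multiplicity of the irreducible representation $V_\lambda$ of the general linear group. The number of terms and the dimensions of the $V_\lambda$ are polynomial in $n$. Let $[\tau,P]$ be the term on which $f$ is largest. The spectrum of $\tau$ lies in $[e^{-cn},e^{cn}]$ for a constant $c$. Since $M_s[\tau,P]\le M_s(b)^n\le M_s(a)^n$,
$$P\tau^sP\le e^{n\Lambda(s)}P\quad(0\le s\le1),\qquad P\tau^sP\ge e^{n\Lambda(s)}P\quad(-1\le s\le0).\tag{15}$$

*A uniform lower tail bound.* Fix $s\in[-1,0)$ and $\eta>0$, and put
$$x=\Lambda'(s)+\eta,\qquad\gamma=s\Lambda'(s)-\Lambda(s)+\eta.$$
By convexity,
$$\Lambda(-t)+\gamma+tx\ge\eta\qquad(0\le t\le1),\tag{16}$$
and in particular $\gamma>0$. We claim that, for large $n$,
$$P\min\{1,e^{nx}\tau^{-1}\}P\ge e^{-n\gamma}P.\tag{17}$$

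Suppose that a unit vector $u$ in the range of $P$ violates (17). Embed $V_\lambda$ as one of its copies in the tensor power; this copy is invariant under every $\Gamma_t^{\otimes n}$. We use Lemma 5.1 with $d_\lambda\sigma_n$, so that $|z|_t=\|\tau^{-t/2}z\|$ on $V_\lambda$. The vector $y=\mathbf 1(\tau>e^{nx})u$ satisfies
$$|y-y_0|_0\le\|y-u\|\le e^{-n\gamma/2},\qquad|y|_1\le e^{-n(\gamma+x)/2}.$$
Therefore $|y-y_t|_t\le Cn\,e^{-n(\gamma+tx)/2}$. As in the fundamental lemma of interpolation theory [BL], we telescope:
$$y_0=y_1+\sum_{k=0}^{n-1}\big(y_{k/n}-y_{(k+1)/n}\big).$$
The norms $|\cdot|_t$ and $|\cdot|_{t+1/n}$ differ by at most the factor $e^{c/2}$, and $|y_1|_1\le|y|_1$. Hence each term $z$ on the right satisfies $|z|_t\le C'n\,e^{-n(\gamma+tx)/2}$ for some $t\in[0,1]$. Each term also lies in the range of $P$, so (15) and (16) give $\|z\|\le C'n\,e^{-n\eta/2}$. Thus $\|y_0\|\le C'n(n+1)e^{-n\eta/2}$. For large $n$ this contradicts $\|y_0-u\|=\|P(y-u)\|\le e^{-n\gamma/2}$, and (17) follows.

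*Comparison with a simple dichotomy.* Let $\kappa_n$ be the probability measure with weight proportional to $e^{-j}$ at $-j$, for $j=0,\dots,n^2$. Then $f(e(\kappa_n))\ge M_{-1}(e(\kappa_n))\ge1/(n^2+1)$.

Let $G$ be the distribution function of $[\tau,P]\,e(\kappa_n)$. Let $\mu_n$ be the probability measure whose distribution function is the smallest eigenvalue of $G$. By Lemma 4.3, $[\tau,P]\,e(\kappa_n)\preceq(\operatorname{rk}P)\,e(\mu_n)$. Hence, with $\nu$ from Proposition 4.4,
$$n\log f(b)\le O(\log n)+\int K_s(\mu_n)\,d\nu(s).\tag{18}$$

It remains to show that $\limsup_nK_s(\mu_n)/n\le\log M_s(a)$ for each $s$.

For $s>0$, (15) gives $\mu_n((z,\infty))\le\min\{1,e^{n\Lambda(s)-sz}\}$, and this tail vanishes for $z\ge cn$. Integrating yields $\int e^{sz}d\mu_n(z)\le O(n)e^{n\Lambda(s)}$, as required. The case $s=0$ follows from $K_0\le K_s$ by letting $s\downarrow0$.

For $s<0$, note that $\kappa_n((-\infty,-z])\ge e^{-z}/6$ for $0\le z\le n^2$. For large $n$, (17) therefore gives $G(nx)\ge e^{-n\gamma}P/6$. Consequently
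$$\int e^{sz}d\mu_n(z)\ge\tfrac16e^{n(sx-\gamma)}\ge\tfrac16e^{n(\Lambda(s)-2\eta)}.$$
Since $s<0$ and $\eta$ is arbitrary, this is the required bound.

Finally, $K_s(\mu_n)/n\le c$ for all $s$. The reverse Fatou lemma applied to (18) gives $\log f(b)\le\int\log M_s(a)\,d\nu(s)=\log f(a)$. ∎

**Theorem 5.3.** *If $a$ is simple and $b$ is any bounded dichotomy, then (4) holds. If $a$ and $b$ are both tame, then (4) holds with its second term replaced by the infimum of $F_\nu(a)/F_\nu(b)$ over admissible $\nu$.*

*Proof.* For the first assertion, let $c=\min_sM_s(a)/M_s(b)$. Proposition 5.2, applied to $a$ and $cb$, gives $f(a)/f(b)\ge c$ for all boundary points. The value $c$ is attained by one of the $M_s$. Now use (14) and Proposition 4.1. The second assertion follows from (14) and Theorem 4.5. ∎

If the limit in (14) exceeds $1$, then $a^n\succeq b^n$ for large $n$. The standard catalyst $z=\sum_{k=0}^{n-1}a^kb^{n-1-k}$ [DFLY] then satisfies $az\succeq bz$. If the limit is below $1$, no nonzero catalyst exists: we could rescale its first component to put it in $\mathcal B$, and then apply a minimizing spectral point.

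**Example 5.4.** Let $b=2$, and let $a=(\rho,\sigma)$ with
$$\rho=\frac12\begin{pmatrix}1&3\\3&9\end{pmatrix},\qquad\sigma=\begin{pmatrix}1&0\\0&9\end{pmatrix}.$$
Then $M_s(a)=\big((1+9^s)/2\big)^{1/s}$, and (10) gives $\inf_\alpha\widetilde Q_\alpha(a)/\widetilde Q_\alpha(b)=3/2$. For a classical source, this margin would guarantee $a^n\succeq b^n$ for large $n$. Here $M_{-1}(a)=9/5$, so $q_n(0)^{1/n}\to9/10$, and neither many copies nor a catalyst makes the transformation possible.

**Remark 5.5.** No nonempty open interval $U\subset[-1,1]$ can be omitted from (4), even for simple targets. Shrink $U$ so that its closure avoids $0$. In the notation of Proposition 4.4, choose $h=\Lambda_2-\Lambda_1$ with $h(s)=s$ outside $U$ and $h(s_0)/s_0<0$ for some $s_0\in U$. Let $\mu_n^{(i)}$ be the measures for $\Lambda_i$, and put
$$a=e(\mu_n^{(2)})+[m,1/2],\qquad b=e(\mu_n^{(1)}).$$
For a fixed large $n$, (12) gives $M_s(a)>M_s(b)$ outside $U$ and $M_{s_0}(a)<M_{s_0}(b)$. By (10), $\widetilde Q_\alpha(a)>\widetilde Q_\alpha(b)$ whenever $1/\alpha\notin U$. The remaining orders form a bounded set, and a large $m$ gives the same inequality for them.

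### 5.2 Transformations with small distortion

**Theorem 5.6.** *Let $a,b$ be any bounded dichotomies. If $0<\epsilon_n\le1/2$ and $\log\epsilon_n=o(n)$, then*
$$\lim_{n\to\infty}q_n(\epsilon_n)^{1/n}=\inf_{\alpha\ge1}\frac{\widetilde Q_\alpha(a)}{\widetilde Q_\alpha(b)}.$$

*Proof.* The upper bound follows by applying $\widetilde Q_\alpha$ to (2). For the lower bound, rescale $b$ so that the infimum is $1$. Write $a=[\sigma,X]$ and $b=[\sigma',X']$, and put
$$\phi(u)=\inf_{\alpha\ge1}\big(\alpha u+\log\widetilde Q_\alpha(a)\big)\qquad(u\ge0).$$
This function is finite, concave, increasing and unbounded. It is upper semicontinuous, hence continuous at $0$, and $\phi(0)\le\log M_0(a)$.

Fix $h>0$. Theorem 2.2, applied to $a$ and $[e^{\phi(u)},e^{-u}]$, shows that for fixed $u$ and large $n$,
$$e^{hn}a^n\succeq[e^{n\phi(u)},e^{-n(u+h)}].\tag{19}$$
We also claim that, for large $n$,
$$e^{hn}a^n\succeq[M_0(a)^n,1-\epsilon_n/2].\tag{20}$$

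To prove (20), choose $s\in(-1,0)$ with $M_s(a)\ge e^{-h/3}M_0(a)$, and let $\omega$ attain the minimum in (9). Here $\beta>1$. Put $y=e^{2hn/3}M_0(a)^{-n}$ and $E=\mathbf 1(\mathcal P(\omega_n)\le y\sigma_n)$. Markov's inequality and data processing give, for large $n$,
$$1-\operatorname{Tr}\omega_nE\le\big(yM_s(a)^n\big)^{1-\beta}\le e^{-(\beta-1)hn/3}\le\epsilon_n/4.$$
The pinching inequality gives $E\omega_nE\le\ell_ny\sigma_n$. Since $\omega_n$ is supported on the range of $\Pi_n$, the Cauchy–Schwarz inequality gives
$$\operatorname{Tr}E\omega_nE\,\Pi_n\ge(\operatorname{Tr}\omega_nE)^2\ge1-\epsilon_n/2.$$
Thus $R(Z)=\operatorname{Tr}E\omega_nEZ$ witnesses (20).

Next we bound the target by a sum of such one-dimensional dichotomies. Let $Y$ be the pinching of $X'_n$ with respect to $\sigma'_n$. Then $\operatorname{Tr}\sigma'_nY^\alpha\le\widetilde Q_\alpha(b)^n\le\widetilde Q_\alpha(a)^n$, and so
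$$\operatorname{Tr}\sigma'_n\mathbf 1(Y>e^{-nu})\le e^{n\phi(u)}.$$
Choose $J\ge1$ with $\phi((J+2)h)\ge\log\operatorname{Tr}\sigma'$. Define
$$E_0=\mathbf 1(Y>e^{-2hn}),\qquad E_k=\mathbf 1\big(e^{-(k+2)hn}<Y\le e^{-(k+1)hn}\big)\quad(0<k<J),$$
and let $E_J=I-\sum_{k<J}E_k$. These projections commute with $\sigma'_n$ and satisfy $\operatorname{Tr}\sigma'_nE_k\le e^{n\phi((k+2)h)}$.

For positive weights $w_k$ summing to one, Cauchy–Schwarz gives $X'_n\le\sum_kw_k^{-1}E_kX'_nE_k$. Take $w_0=1-\epsilon_n/2$ and $w_k=\epsilon_n/(2J)$ for $k\ge1$. Use $X'_n\le I$ for $k=0$ and the pinching inequality for $k\ge1$. For large $n$ we obtain
$$(1-\epsilon_n)X'_n\le(1-\epsilon_n/2)E_0+\sum_{k=1}^Je^{-khn}E_k.$$
By (7),
$$[1,1-\epsilon_n]\,b^n\preceq[e^{n\phi(2h)},1-\epsilon_n/2]+\sum_{k=1}^J[e^{n\phi((k+2)h)},e^{-khn}].$$
Apply (20) to the first term, and (19) with $u=(k-1)h$ to the others. By concavity, $\phi(u+3h)-\phi(u)\le\phi(3h)-\phi(0)$. Hence
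$$[1,1-\epsilon_n]\,b^n\preceq(J+1)\,e^{n(h+\phi(3h)-\phi(0))}a^n.$$
Let $n\to\infty$ and then $h\to0$. ∎

**Remark 5.7.** The hypothesis $\log\epsilon_n=o(n)$ cannot be weakened to allow $\epsilon_n=e^{-\gamma n}$ for any $\gamma>0$. Take $b=1$ and $a=[\sigma,|v\rangle\langle v|]$, where $v$ is not an eigenvector of $\sigma$. By (10), the right side in Theorem 5.6 is $M_0(a)$.

A feasible $q$ in (2) gives an operator $W\ge0$ with $\operatorname{Tr}W\le1$, $qW\le\sigma_n$ and $\langle u|W|u\rangle\ge1-\epsilon_n$, where $u=v^{\otimes n}$. Let $E=\mathbf 1(\sigma_n\le e^{nx})$ and $p=\langle u|E|u\rangle$. Splitting $Eu$ into its components along and orthogonal to $u$ gives
$$p\sqrt{1-\epsilon_n}-\sqrt{p\epsilon_n}\le\|W^{1/2}Eu\|\le\sqrt{pe^{nx}/q}.$$
Thus $q\le4e^{nx}/p$ whenever $p\ge16\epsilon_n$. For $x=\log M_0(a)-\delta$ with small $\delta>0$, Cramér's theorem gives $p=e^{-nI(\delta)+o(n)}$ with $I(\delta)=O(\delta^2)$. Choose $\delta$ with $I(\delta)<\min\{\gamma,\delta\}$. Then $\limsup_nq_n(e^{-\gamma n})^{1/n}<M_0(a)$.

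### 5.3 Zero-error conversion into pure states

The adjoint map in Lemma 3.1 runs in the opposite direction. This gives the $M_s$ a second interpretation, in a problem with no condition on max-divergences.

**Corollary 5.8.** *Let $\rho$ be any state, let $\psi$ be a pure state, and let $\sigma,\sigma'$ be faithful states on the respective spaces, with $\psi\ne\sigma'$. The supremum of $m/n$ for which a channel maps $\rho^{\otimes n}$ exactly to $\psi^{\otimes m}$ and $\sigma^{\otimes n}$ exactly to $\sigma'^{\otimes m}$ is*
$$\min_{1/2\le\beta\le\infty}\frac{\min\{\widetilde D_\beta(\omega\|\sigma):\omega\text{ a state},\ \operatorname{supp}\omega\subseteq\operatorname{supp}\rho\}}{\widetilde D_\beta(\psi\|\sigma')}.$$

*Proof.* Let $P$ be the support projection of $\rho$, and put $a=[\sigma',\psi]$ and $b=[\sigma,P]$. We first show that such a channel $S$ exists if and only if $a^m\succeq b^n$.

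Given $S$, the positive contraction $S^*(\psi^{\otimes m})$ has expectation $1$ in $\rho^{\otimes n}$, so it dominates $P^{\otimes n}$. Hence $R=S^*$ satisfies Lemma 3.1. Conversely, given $R$, (8) shows that $R^*(\rho^{\otimes n})=\psi^{\otimes m}$. Construction (5) completes $R^*$ to the required channel without changing this output.

By (9), monotonicity of the $M_s$ gives the upper bound on $m/n$. If $m/n$ lies strictly below this bound, then $\min_sM_s(a^m)/M_s(b^n)>1$. By (10), the ratios of the $\widetilde Q_\alpha$ are among these ratios. Since $a^m$ is simple, Theorem 5.3 gives $a^{km}\succeq b^{kn}$ for large $k$. ∎

When $\psi$ commutes with $\sigma'$, the denominator is constant and the minimum is attained at $\beta=1/2$. This recovers the exact distillation rate of [WW], which is determined by $-\log\operatorname{Tr}\sigma P$. When $\rho$ is pure, the formula is the ratio of sandwiched divergences from [PVW, Section 5], with the range of orders enlarged from $\alpha>1$ to $\beta\ge1/2$. For pure states, this enlargement is exactly what it costs to raise the success probability to one.
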